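# A sharp threshold for influence maximization on partially observed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions on a graph must often be made from a random sample of its edges. We determine how large the sample must be for influence maximization. Each edge of an arbitrary $n$-node graph is observed with probability $p$ and transmits with probability $q$. If $p>q$, a polynomial-time algorithm finds seeds within a polylogarithmic factor of the optimum on the full graph, for every budget. If $p\le q<1$, every algorithm loses a polynomial factor on some graph. A nearly logarithmic loss is unavoidable for every fixed $p<1$. The algorithm predicts no links. It runs a softened greedy method on an unbiased training objective and also seeds the endpoints of edges on which that objective has large derivatives. Its analysis rests on an $L^2$ inequality for decision trees that read noisy bits.

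## 1 Introduction

Many graph problems arrive with part of the graph missing. Wilder, Ewing, Dilkina and Tambe [1] study a clean version of this situation: a learner sees a random 40% of the edges, makes a decision, and is scored on the whole graph. They find that training on the quality of the decision works better than predicting the missing links and then optimizing. Their evidence is experimental, and it leaves a basic question open. When does a sample of the edges contain enough information for a good decision?

We answer this question for influence maximization, one of the subset selection problems that motivate their framework. Here an edge transmits with probability $q$, and we choose $K$ seeds to maximize the expected number of nodes reached. The objective depends on arbitrarily long paths. Near a percolation threshold, a slight change in the graph can change its value by a polynomial factor. Moreover, the best-looking node may look good only because unusually many of its edges were sampled.

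Nevertheless, the answer depends only on whether the observation rate $p$ exceeds $q$. For fixed $p,q\in(0,1)$, the best worst-case approximation ratio is as follows.

| Regime | Best possible ratio |
|---|---|
| $p>q$ | between $\Omega(1/\log^4 n)$ and $O(\log\log n/\log n)$ |
| $p=q$ | at most $n^{-c}$, for an absolute constant $c>0$ |
| $p<q$ | at most $n^{-1/2+o(1)}$ |

Thus a 40% sample supports a polylogarithmic guarantee on all graphs exactly when $q<0.4$.

The paper has three contributions. The first is an algorithm for $p>q$ that needs no assumption on degrees, expansion, cascade length or budget. The second is a bound on the gap between training value and true value that holds for every selection rule. The third is a set of lower bounds that locate the threshold and settle the boundary case $p=q$.

## 2 Related work

Kempe, Kleinberg and Tardos [2] gave a $(1-1/e-\epsilon)$-approximation when the graph is known. Sadeh, Cohen and Kaplan [3] study how many independent simulations of the transmitting edges are needed. They prove a bound of $O(KT\log n)$ for cascades of $T$ steps at constant accuracy, and note that the reverse searches of Borgs et al. [4] need $O(K\log n)$. In our setting these bounds apply when $p/q$ is at least of order $K\log n$. We allow $p/q$ to be any constant above one, so the sample may hold fewer edges than two simulations. Recent algorithms remove the factor $K$ from the running time when the network is given [5, 6].

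Other work treats the graph itself as unknown. Wilder et al. [7] give guarantees for stochastic block models. Eckles et al. [8] allow adaptive queries to a general graph and obtain additive error $\epsilon n$. Erkol et al. [9] measure the effect of missing edges numerically. For modularity, McDiarmid and Skerman [10] show that an edge sample suffices once its average degree is large. Our sample is passive, may be very sparse, and yields a multiplicative guarantee.

Our proofs draw on several existing ideas. Lemma 1 is a relative of the decision tree inequalities of O'Donnell et al. [11] and Schramm and Steif [12], and its proof resembles that of the quantum union bound [13]. Bounding selection bias by the information a rule uses is the theme of Russo and Zou [14]. Softened greedy selection appears in private optimization [15]. Noisy influences and hypercontractivity are standard [16], and Lemma 3 is a weighted form of Jayram's chain rule [17].

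## 3 Setting

Let $V$ be a set of $n\ge2$ nodes. We use $e$ for a pair of nodes, ordered if the graph is directed. Each pair has a transmission probability $q_e$, which is zero for non-edges.

**Objective:** For a set $\omega$ of *live* edges, let $d_\omega(S,w)$ be the distance from $S$ to $w$ along live edges, and put
$$f(S,\omega)=\sum_{w\in V}\phi\big(d_\omega(S,w)\big).$$
Here $\phi$ is nonincreasing, with $\phi(0)=1$ and $\phi(\infty)=0$. Influence maximization is the case where $\phi=1$ at all finite distances. Other choices give time-limited cascades, and coverage or facility location with unreliable links.

For a vector $x$ of probabilities, $\omega\sim x$ means that each $e$ is live independently with probability $x_e$. Define
$$\sigma_x(S)=\mathbb E_{\omega\sim x}f(S,\omega),\qquad \mathrm{OPT}(x)=\max_{|S|\le K}\sigma_x(S),$$
where $1\le K\le n$. We write $\sigma$ and $\mathrm{OPT}$ when $x=(q_e)$. Each $\sigma_x$ is monotone and submodular, and $|S|\le\sigma_x(S)\le n$. We write $\sigma(e\mid S)$ for the increase in $\sigma$ when both endpoints of $e$ are added to $S$.

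**Observation:** The learner receives a graph $H$ that contains each edge $e$ independently with probability $p_e$. It knows the ratio $r_e=q_e/p_e$ for each observed edge. The vector $\hat x_e=r_e\mathbf 1[e\in H]$ has independent entries with means $q_e$. Since $\sigma_x$ is multilinear in $x$, the *training objective* $\sigma_{\hat x}(S)$ is unbiased for every fixed $S$. In the *uniform case*, all edges have $p_e=p$ and $q_e=q$.

**Two natural approaches fail:** Both examples use influence maximization with $K=1$.

First, one might treat $H$ as the true graph. Fix $p<1$ and choose $d$ with $pqd<1<qd$. Take an Erdős–Rényi graph of average degree $d$ together with a star on $\sqrt n$ nodes. On $H$ the random part appears subcritical, so the star is chosen, although $\mathrm{OPT}=\Omega(n)$.

Second, one might maximize $\sigma_{\hat x}$ exactly. Let $p=2q\to0$. Take three hubs, each pointing to $q^{-3}$ leaves of its own, and $q^{-4}$ further nodes that point to all three hubs. With high probability one of these further nodes has all three edges observed, and its training value is about $3/2$ times that of a hub. The maximizer is then one of the further nodes, whose true value is $O(n^{-1/4})\,\mathrm{OPT}$.

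## 4 Approach: PivotGreedy

In the second example, the chosen node is overrated because of a few edges, and those edges lead to nodes that really are valuable. Our algorithm exploits a general form of this observation. Whenever it picks a seed, it may also pick an edge on which the seed's estimated value depends, and seed that edge's endpoints.

Assume that $p_e\ge(1+\gamma)q_e$ for a known $\gamma\in(0,1]$. Set
$$\ell=\lceil\ln 16n\rceil,\qquad s=\frac1{2\ell},\qquad \tau=\frac{s}{100\,\ell},\qquad v(y)=y(1-y).$$
Throughout, $C$ denotes an absolute constant whose value may change.

### 4.1 Forward pass

We first spread the estimates over the grid $\{0,s,2s,\dots,1\}$. Unobserved pairs get $X_e=0$. Independently for each observed edge:

- with probability $\gamma r_e$, draw $X_e$ from $\{s,\dots,1-s\}$, giving $y$ probability proportional to $v(y)^{-1/2}$;
- with probability $(1-\gamma/2)r_e$, set $X_e=1$;
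- otherwise, set $X_e=0$.

The first two probabilities sum to at most one. The first case has mean $1/2$, so $\mathbb E[X\mid H]=\hat x$. Multilinearity and Jensen's inequality give
$$\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}(\hat x)\le\mathbb E\,\mathrm{OPT}(X).\tag{1}$$

Given the current seeds $S$ and a grid vector $x$, the score of a node $u$ is its marginal gain with a small floor:
$$F_u(\omega)=\tfrac18+f(S\cup\{u\},\omega)-f(S,\omega),\qquad g_u(x)=\mathbb E_{\omega\sim x}F_u(\omega).$$

### 4.2 Backward pass

Next we measure how much each score depends on each edge. For a set $U$ of pairs, let $\partial_U$ be the mixed partial derivative in the coordinates of $U$, and define
$$\widehat F_u(U)=\Big(\prod_{e\in U}\sqrt{v(x_e)}\Big)\,\partial_Ug_u(x),\qquad I_{u,e}=\sum_{U\ni e}\tau^{|U|}\widehat F_u(U)^2 .$$
The numbers $\widehat F_u(U)$ are the Fourier coefficients of $F_u$ under $\omega\sim x$. The first term of $I_{u,e}$ is a weighted squared gradient. The higher terms are needed because the choice of an edge can itself overfit.

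These quantities can be estimated by simulation. Let $D_eF_u$ be the value of $F_u$ with $e$ live minus its value with $e$ dead. Obtain $\omega'$ from $\omega\sim x$ by keeping each coordinate with probability $\tau$ and redrawing it otherwise. Then
$$I_{u,e}=\tau\,v(x_e)\,\mathbb E\big[D_eF_u(\omega)\,D_eF_u(\omega')\big].\tag{2}$$

### 4.3 Obtaining a solution

PivotGreedy draws $X$ once and starts from $S_0=\emptyset$. In round $t=1,\dots,K$, it evaluates the quantities above at $x=X$ and $S=S_{t-1}$. It then samples one outcome $(u_t,e_t)$ according to the weights
$$g_u^{2\ell}\ \text{ for }(u,\emptyset),\qquad\qquad g_u^{2\ell-2}I_{u,e}\ \text{ for }(u,e).\tag{3}$$
It forms $S_t$ by adding $u_t$ and the endpoints of $e_t$, if there are any. Finally, it returns a uniformly random subset $\hat S\subseteq S_K$ of size $\min(K,|S_K|)$.

**Theorem 1.** *For every directed or undirected graph, every $\phi$ and every $K$, if $p_e\ge(1+\gamma)q_e$ for all edges, then*
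$$\mathbb E\,\sigma(\hat S)\ \ge\ \frac{\gamma^2}{C\log^4n}\,\mathbb E\,\mathrm{OPT}(\hat x)\ \ge\ \frac{\gamma^2}{C\log^4n}\,\mathrm{OPT}.$$
*This guarantee is achieved in randomized polynomial time.*

The proof uses three propositions, which are proved in Appendix A. The first says that the training value is high.

**Proposition 1.** $\mathbb E\,\sigma_X(S_K)\ge\frac18\,\mathbb E\,\mathrm{OPT}(X)$.

The second bounds the overfitting of an arbitrary rule. For a function $\psi$ of $X$, let $\mathbb E_e\psi$ be its average over $X_e$, and let $\mathcal E_e(\psi)=\mathbb E(\psi-\mathbb E_e\psi)^2$.

**Proposition 2.** *Suppose a rule picks $h$ from a finite set with probability $\psi_h(X)^2$, and outputs a seed set $S=S(h)$. Then*
$$\mathbb E\,\sigma_X(S)\le4\,\mathbb E\,\sigma(S)+\frac{256}{\gamma}\sum_{h,e}\sigma\big(e\mid S(h)\big)\,\mathcal E_e(\psi_h).$$

A rule therefore pays for depending on an edge in proportion to the *true* marginal value of that edge's endpoints. The lengths of the cascades play no role. The third proposition says that PivotGreedy collects enough true value to cover this payment.

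**Proposition 3.** *For PivotGreedy, let $h$ be the sequence of $K$ outcomes, let $S(h)=S_K$, and take $\psi_h\ge0$. Then*
$$\sum_{h,e}\sigma\big(e\mid S(h)\big)\,\mathcal E_e(\psi_h)\le\frac{C\ell^4}{\gamma}\,\mathbb E\,\sigma(S_K).$$

*Proof of Theorem 1.* The propositions give $\mathbb E\,\mathrm{OPT}(X)\le C\gamma^{-2}\ell^4\,\mathbb E\,\sigma(S_K)$. Since $|S_K|\le3K$, submodularity gives $\mathbb E\,\sigma(\hat S)\ge\frac13\mathbb E\,\sigma(S_K)$. Now apply (1).

For the running time, note that $g_u$ and the expression in (2) are means of polynomially bounded variables. Polynomially many simulations from $X$ estimate all of them to any inverse-polynomial accuracy. Since $g_u\ge1/8$, the whole run can be sampled to total variation error $1/(2n)$. This changes $\mathbb E\,\sigma(\hat S)\ge1$ by at most $1/2$. ∎

## 5 Lower bounds

We now consider influence maximization in the uniform case. Let $\alpha(n,p,q)$ be the supremum of the ratios $\mathbb E\,\sigma(\hat S)/\mathrm{OPT}$ that a randomized algorithm can guarantee on all $n$-node graphs and all budgets, with unlimited computation. It is nondecreasing in $p$, because the learner can discard edges.

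**Theorem 2.** *Fix $p\in(0,1)$ and $q\in(0,1]$. The following bounds hold as $n\to\infty$, even for undirected graphs and $K=1$.*

1. *If $p<q$, then $\alpha=O(n^{-1/2}\log^6n)$.*
2. *If $p=q$, then $\alpha=O(n^{-c})$ with $c=10^{-5}$.*
3. *In all cases, $\alpha=O(\log\log n/\log n)$.*

The proofs are in Appendix B.

**Below the threshold:** For one seed in an undirected graph, part 1 says that the sample is nearly worthless in the worst case. Indeed, the sum over nodes of the size of their live component is at least the squared size of any one component. A uniformly random node therefore has expected influence at least $\max(1,\mathrm{OPT}^2/n)\ge\mathrm{OPT}/\sqrt n$, using no data at all.

**At the threshold:** When $p=q$, the sample is an exact simulation of the live edges, so one might expect it to suffice. Part 2 shows that it does not. The construction gives a few nodes a constant-factor advantage at each of logarithmically many scales, while leaking little information at each scale. By contrast, the union of two simulations has rate $2q-q^2>q$, and Theorem 1 applies.

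**Near the threshold:** The polynomial dependence on $\gamma$ in Theorem 1 is also necessary.

**Corollary 1.** *Fix $0<q<p_0<1$. Let $\Lambda=n$ if $p\le q$, and $\Lambda=\min\{n,\ (\log n)/(p-q)\}$ otherwise. Then, uniformly over $p\le p_0$ and for large $n$,*
$$\alpha(n,p,q)=\Lambda^{-\Theta(1)}.$$

## 6 Conclusion

For fixed rates below one, a random sample of edges supports influence maximization up to polylogarithmic factors exactly when edges are observed more often than they transmit. Above this threshold, the derivatives of the training objective point to valuable nodes whenever that objective overfits.

Two limitations remain. We have not determined the optimal power of $\log n$, which lies between one and four. Our results also do not cover the two objectives in the experiments of [1], modularity and minmax facility location.

## A Proofs for the algorithm

### A.1 Training value

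We use the general hypercontractivity theorem [16, Chapter 10]. On a product space in which every outcome of every coordinate has probability at least $s$, it states that
$$\sum_U\rho^{2|U|}\widehat F(U)^2\le\|F\|_{a/(a-1)}^2\qquad\text{for }a>2,\quad 0\le\rho\le(a-1)^{-1/2}s^{1/2-1/a}.$$
Apply it to $F_u$ at a grid vector, dropping the deterministic coordinates, with $a=\ell+1$ and $\rho^2=s/\ell=100\tau$. Since $0\le F_u\le16n\,g_u$, the norm is at most $(16n)^{1/a}g_u\le\exp(1)\,g_u$. Therefore
$$\sum_U100^{|U|}\,\tau^{|U|}\widehat F_u(U)^2\le8g_u^2 .$$
Using $j\,100^{-j}\le1/100$ and $j^2\,100^{-j}\le25^{-j}$, we obtain
$$\sum_eI_{u,e}\le g_u^2,\qquad\qquad\sum_{|U|>\ell}|U|^2\tau^{|U|}\widehat F_u(U)^2\le\frac{g_u^2}{n^2}.\tag{4}$$

*Proof of Proposition 1.* Fix $X$ and a round, and let $g^*=\max_ug_u$. By (4), the outcomes involving $u$ have total weight between $g_u^{2\ell}$ and $2g_u^{2\ell}$. The chosen node thus has score below $g^*/2$ with probability at most $2n4^{-\ell}\le1/8$. Its expected score is at least $g^*/3$.

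Put $D_t=\mathrm{OPT}(X)-\sigma_X(S_t)$. Submodularity gives $g^*\ge D_{t-1}/K$, so
$$\mathbb E D_t\le\Big(1-\frac1{3K}\Big)\mathbb E D_{t-1}+\frac18 .$$
Since $K\le\mathrm{OPT}(X)$, we get $\mathbb ED_K\le(\exp(-1/3)+1/8)\,\mathrm{OPT}(X)\le\frac78\mathrm{OPT}(X)$. ∎

### A.2 Overfitting

Draw $\omega\sim X$. The pairs $(X_e,\omega_e)$ are independent, and $\omega$ has the true live-edge distribution. Norms and inner products of functions are taken under the law of $X$.

*Proof of Proposition 2.* For a node $w$ and a radius $r<n$, consider the set of nodes whose live distance to $w$ is at most $r$. Index these sets as $R_i(\omega)$. Since $\phi$ is nonincreasing, there are weights $a_i\ge0$ with
$$f(S,\omega)=\sum_ia_i\,\mathbf 1[S\cap R_i\ne\emptyset].$$
A backward breadth-first search is a decision tree that determines $R_i$. It only queries pairs that have an endpoint in $R_i$.

Fix $h$ and $i$, and call the event $S(h)\cap R_i=\emptyset$ a *miss*. Stop the search as soon as the conditional probability of a miss, given the answers so far, is below $1/2$. Let $A_{h,i}$ be the event that this happens, possibly at the root or at a leaf. It contains the event $S(h)\cap R_i\neq\emptyset$, and
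$$\mathbb P(A_{h,i})\le2\,\mathbb P\big(S(h)\cap R_i\ne\emptyset\big).$$

Let $\delta_{h,i,e}$ be the probability that the stopped search queries $e$. When it does so, a miss still has conditional probability at least $1/2$. Hence
$$\sum_ia_i\delta_{h,i,e}\le2\sum_ia_i\,\mathbb P\big(R_i\text{ meets }e\text{ and misses }S(h)\big)=2\,\sigma\big(e\mid S(h)\big).$$

Finally,
$$\mathbb E\,\sigma_X(S)\le\sum_{h,i}a_i\,\mathbb E\big[\psi_h(X)^2\,\mathbf 1_{A_{h,i}}\big].$$
Apply Lemma 1 to each term, with $\kappa=\gamma/16$ from Lemma 2(a). Since $\|\psi_h\|^2$ is the probability of picking $h$, the two preceding bounds give the claim. ∎

**Lemma 1.** *Suppose that $\operatorname{Var}\big(\mathbb E[\varphi(X_e)\mid\omega_e]\big)\le(1-\kappa)\operatorname{Var}\varphi(X_e)$ for all $e$ and $\varphi$, where $\kappa>0$. Let a decision tree query $\omega_e$ with probability $\delta_e$, and let $A$ be an event determined by its leaf. Then for every real function $\psi$,*
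$$\mathbb E\big[\psi(X)^2\mathbf 1_A\big]\le2\,\mathbb P(A)\|\psi\|^2+\frac8\kappa\sum_e\delta_e\,\mathcal E_e(\psi).$$

*Proof.* Form $X^*$ from $X$ by replacing every queried coordinate with a fresh independent copy. Given the leaf, the unqueried coordinates keep their original product law. So $X^*$ has the law of $X$ and is independent of the leaf. Put
$$Y=\tfrac12\,\mathbb E\big(\psi(X)-\psi(X^*)\big)^2,\qquad\Delta=\sum_e\delta_e\,\mathcal E_e(\psi).$$
Since $\psi(X)^2\le2\psi(X^*)^2+2(\psi(X)-\psi(X^*))^2$, it suffices to prove that $Y\le2\Delta/\kappa$.

For a tree node $z$, obtain $\psi_z$ from $\psi$ by integrating each coordinate queried on the way to $z$ against its conditional law given the answer. Then $\psi_{\rm root}=\psi$ and
$$Y=\|\psi\|^2-\mathbb E\langle\psi_{\rm leaf},\psi\rangle .$$
Write $L_e=\mathrm{Id}-\mathbb E_e$, which is an orthogonal projection. Suppose that $z$ queries $e$, and let $z'$ be its random child. The average of $\psi_{z'}$ is $\mathbb E_e\psi_z$, so
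$$\mathbb E\langle\psi_{z'},\psi\rangle=\langle\psi_z,\psi\rangle-\langle L_e\psi_z,L_e\psi\rangle.\tag{5}$$
Applying the hypothesis with the other coordinates fixed gives
$$\mathbb E\|\psi_{z'}\|^2\le\|\mathbb E_e\psi_z\|^2+(1-\kappa)\|L_e\psi_z\|^2=\|\psi_z\|^2-\kappa\|L_e\psi_z\|^2.\tag{6}$$

Let $N=\sum_z\mathbb P(z)\|L_{e(z)}\psi_z\|^2$, summed over internal nodes, where $e(z)$ is the pair queried at $z$. Summing (5) over the tree and using Cauchy–Schwarz gives $Y\le\sqrt{N\Delta}$. Summing (6) gives
$$\kappa N\le\|\psi\|^2-\mathbb E\|\psi_{\rm leaf}\|^2\le2Y,$$
where the last step is $\mathbb E\|\psi_{\rm leaf}-\psi\|^2\ge0$. Hence $Y^2\le2Y\Delta/\kappa$. ∎

A *move* takes an interior grid point $y$ to an adjacent grid point $y'$ that is farther from $1/2$. There are two moves from $1/2$ and one from each other interior point. Every two adjacent grid points are joined by exactly one move.

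**Lemma 2.** *For every $e$ and $\varphi$:*

*(a)* $\operatorname{Var}\big(\mathbb E[\varphi(X_e)\mid\omega_e]\big)\le(1-\gamma/16)\operatorname{Var}\varphi(X_e)$.

*(b)* $\operatorname{Var}\varphi(X_e)\le\dfrac{256\ell^2}{\gamma}\ \mathbb E\displaystyle\sum_{\text{moves }X_e\to y'}v(X_e)\big(\varphi(X_e)-\varphi(y')\big)^2$.

*Proof.* We may assume $q_e>0$. Let $B=\sum_yv(y)^{-1/2}$, summed over interior grid points. For each such $y$,
$$\mathbb P(X_e=y)=\gamma q_e\,v(y)^{-1/2}/B.$$
From $v(y)\ge\frac12\min(y,1-y)$ we get $B\le8\ell$. Also $\sum_y\sqrt{v(y)}\ge2\sum_yv(y)\ge\ell/2$. Thus $\mathbb E\,v(X_e)\ge\gamma q_e/16$.

(a) Since $\omega_e$ is binary, the left side equals
$$\frac{\operatorname{Cov}(\varphi(X_e),X_e)^2}{v(q_e)}\le\operatorname{Var}\varphi(X_e)\cdot\frac{\operatorname{Var}X_e}{v(q_e)} .$$
Now use $\operatorname{Var}X_e=v(q_e)-\mathbb E\,v(X_e)$.

(b) We have $\mathbb P(X_e\ne0)\le2q_e$. Comparing with $\varphi(0)$ and using Cauchy–Schwarz,
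$$\operatorname{Var}\varphi(X_e)\le2q_e\Big(\sum_{y\to y'}|\varphi(y)-\varphi(y')|\Big)^2\le4Bq_e\sum_{y\to y'}\sqrt{v(y)}\,\big(\varphi(y)-\varphi(y')\big)^2 .$$
Substitute $q_e\sqrt{v(y)}=B\,v(y)\,\mathbb P(X_e=y)/\gamma$. ∎

### A.3 Sensitivity of the algorithm

Let $\pi_{S,x}$ be the distribution defined by (3). For distributions $P$ and $Q$, write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Write $x\to_ex'$ if $x'$ is obtained from $x$ by a move in coordinate $e$.

*Proof of Proposition 3.* By Lemma 2(b), the sum to be bounded is at most
$$\frac{C\ell^2}\gamma\,\mathbb E\sum_e\sum_{X\to_ex'}v(X_e)\sum_h\sigma\big(e\mid S(h)\big)\big(\psi_h(X)-\psi_h(x')\big)^2 .$$
By submodularity, $\sigma(e\mid S_t)$ is nonincreasing in $t$. Lemma 3 therefore bounds this by
$$\frac{C\ell^2}\gamma\,\mathbb E\sum_{t=1}^K\sum_e\sigma(e\mid S_{t-1})\sum_{X\to_ex'}v(X_e)\,\mathsf H^2\big(\pi_{S_{t-1},X},\pi_{S_{t-1},x'}\big),$$
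where the expectation is over the actual run. By Lemma 4, this is at most
$$\frac{C\ell^4}\gamma\sum_{t=1}^K\Big(\mathbb E\,\sigma(e_t\mid S_{t-1})+\frac1n\Big).$$
The endpoints of $e_t$ are seeded, so $\sigma(e_t\mid S_{t-1})\le\sigma(S_t)-\sigma(S_{t-1})$. The last sum is thus at most $\mathbb E\,\sigma(S_K)+1\le2\,\mathbb E\,\sigma(S_K)$. ∎

**Lemma 3.** *Let $P$ and $Q$ be laws of sequences $h$ of length $K$ over a finite set, generated by transition kernels $P_t$ and $Q_t$. Let $c\ge0$ be a function on prefixes that does not increase when a prefix is extended. Then*
$$\sum_hc(h)\Big(\sqrt{P(h)}-\sqrt{Q(h)}\Big)^2\le4\,\mathbb E_P\sum_tc(h_{<t})\,\mathsf H^2\big(P_t(\cdot\mid h_{<t}),Q_t(\cdot\mid h_{<t})\big).$$

*Proof.* By integrating over level sets, we may assume that $c$ takes values in $\{0,1\}$. Replace $Q_t$ by $P_t$ at every prefix where $c=0$. This does not change $Q(h)$ when $c(h)=1$, so it suffices to treat $c\equiv1$.

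Work under $P$. Let $Z_t=\sqrt{Q_t/P_t}$, evaluated at the $t$-th outcome, and let $M_t=Z_1\cdots Z_t$. Given the past, $\mathbb EZ_t^2\le1$ and $\mathbb EZ_t=1-b_t$, where $b_t=\frac12\mathsf H^2(P_t,Q_t)$. For every $m\ge0$,
$$\mathbb E(2-mZ_t)_+^2\le(2-m)_+^2+8b_t .$$
For $m\le2$ this follows by expanding $(2-mZ_t)^2$. For $m>2$ the left side is at most $4\,\mathbb E(1-Z_t)^2\le8b_t$.

Iterating gives $\mathbb E(2-M_K)_+^2\le1+8\,\mathbb E\sum_tb_t$. Since $(2-m)_+^2\ge3-2m$, we conclude that
$$\mathsf H^2(P,Q)=2(1-\mathbb EM_K)\le8\,\mathbb E\sum_tb_t .\qquad∎$$

**Lemma 4.** *Fix $S$, a grid vector $x$, and numbers $c_e\in[0,n]$. Put $c_\emptyset=0$. Then*
$$\sum_ec_e\sum_{x\to_ex'}v(x_e)\,\mathsf H^2(\pi_{S,x},\pi_{S,x'})\le C\ell^2\Big(\mathbb E_{(u,e)\sim\pi_{S,x}}c_e+\frac1n\Big).$$

*Proof.* Fix a move $x\to_ex'$ and mark quantities at $x'$ with a prime. Let $v=v(x_e)$, so that $v\ge s/2\ge\tau$. Define
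$$\Phi_u=\Big(g_u,\ \big(\sqrt{I_{u,\tilde e}}\big)_{\tilde e}\Big),\qquad a_u=g_u^{\ell-1}\Phi_u,\qquad J_{u,e}=\sum_{U\ni e}|U|\,\tau^{|U|}\widehat F_u(U)^2 .$$
If $a$ is the concatenation of the vectors $a_u$, then $\sqrt{\pi_{S,x}}=a/|a|$, where $|\cdot|$ is the Euclidean norm.

By multilinearity,
$$\widehat F_u'(U)-\widehat F_u(U)=\begin{cases}\pm\dfrac{s}{\sqrt v}\,\widehat F_u(U\cup\{e\})&\text{if }e\notin U,\\[2mm]\big(\sqrt{v'/v}-1\big)\widehat F_u(U)&\text{if }e\in U.\end{cases}$$
We have $(\sqrt{v'/v}-1)^2\le s^2/v^2\le s^2/(v\tau)$, and $s^2/\tau=50$. The case $U=\emptyset$ gives
$$(g_u-g'_u)^2\le\frac{50\,I_{u,e}}v .$$
The triangle inequality, applied to each entry of $\Phi_u$, gives
$$|\Phi_u-\Phi_u'|^2\le\sum_U\max(1,|U|)\,\tau^{|U|}\big(\widehat F_u(U)-\widehat F'_u(U)\big)^2\le\frac{100\,J_{u,e}}v .$$

A move adds $s$ to the probability of an outcome whose probability was already at least $1/2$. Hence $g_u'\le(1+1/\ell)g_u$. Also $|\Phi_u|\le\sqrt2\,g_u$ by (4). It follows that
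$$|a_u-a_u'|\le3g_u^{\ell-1}\big(\sqrt2\,\ell\,|g_u-g'_u|+|\Phi_u-\Phi'_u|\big).$$
The distance between $a/|a|$ and $a'/|a'|$ is at most $2|a-a'|/|a|$. Therefore
$$v\,\mathsf H^2(\pi_{S,x},\pi_{S,x'})\le\frac C{|a|^2}\sum_ug_u^{2\ell-2}\big(\ell^2I_{u,e}+J_{u,e}\big).\tag{7}$$

Splitting $J_{u,e}$ at $|U|=\ell$ and using (4) gives
$$\sum_ec_eJ_{u,e}\le\ell\sum_ec_eI_{u,e}+\frac{g_u^2}n .$$
Multiply (7) by $c_e$ and sum over all moves, of which there are at most two per pair. The lemma follows because $g_u^{2\ell-2}I_{u,e}/|a|^2=\pi_{S,x}(u,e)$ and $\sum_ug_u^{2\ell}\le|a|^2$. ∎

## B Proofs of the lower bounds

Here $K=1$, graphs are undirected, and implied constants may depend on $p$ and $q$. We choose the true graph $G$ at random. An algorithm with ratio $\alpha$ and output $\hat u$ satisfies $\mathbb E\,\sigma(\hat u)\ge\alpha\,\mathbb E\,\mathrm{OPT}$. Adding isolated nodes extends each construction to all large $n$.

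We use two standard facts about the random graph $G(N,d/N)$. For fixed $d>1$, it has a component of size $\Omega(N)$ with probability $1-o(1)$. For fixed $d<1$ and any fixed $A$, all its components have size $O(\log N)$ with probability $1-O(N^{-A})$.

### B.1 Hidden blocks

Give each node independently a *block* $\beta$ and a *type* $i$, with probability $N_{\beta,i}/n$. Join two nodes of block $\beta$ with types $i$ and $j$ in $G$ with probability $P^\beta_{ij}/p$, independently. There are no edges between blocks. Given the labels, $H$ has independent edges with probabilities $P^\beta_{ij}$. Assume that $d^\beta_i=\sum_jN_{\beta,j}P^\beta_{ij}$ is $O(1)$.

**Lemma 5.** *Suppose that $z\eta\to0$ and $z^2/\min N_{\beta,i}\to0$. Let $\mathcal C$ be the component of a given node in $H$. Condition on $H$, on all types, and on the blocks of the nodes outside $\mathcal C$. Suppose that $|\mathcal C|\le z$ and that each label $(\beta,i)$ occurs $(1\pm\eta)N_{\beta,i}$ times outside $\mathcal C$. Then the conditional probability that $\mathcal C$ lies in block $\beta$ is proportional to*
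$$(1+o(1))\prod_{w\in\mathcal C}N_{\beta,i(w)}\exp\big(-d^\beta_{i(w)}\big)\prod_{ww'\in E(\mathcal C)}P^\beta_{i(w)i(w')},$$
*uniformly in $\beta$.*

*Proof.* Apply Bayes' rule. The prior and the edges of $\mathcal C$ give the factors $N$ and $P$. The only other factor that depends on $\beta$ is the probability of the non-edges inside $\mathcal C$ and between $\mathcal C$ and the rest of block $\beta$. Its logarithm is $-\sum_{w\in\mathcal C}d^\beta_{i(w)}+O(z\eta+z^2/\min N_{\beta,i})$. ∎

Given $H$, the output $\hat u$ is independent of the labels. So suppose that a block has conditional probability at most $\theta$ whenever $\mathcal C$ has some property determined by the conditioning. Summing over the possible outputs, the probability that $\hat u$ lies in this block and its component has the property is at most $\theta$.

### B.2 Below the threshold

*Proof of Theorem 2, part 1.* Choose $d$ with $pd<1<qd$, and use a single type. One special block has $N_\beta=N=(1+o(1))\sqrt n$. All other blocks have $N_\beta=\lceil\log^6n\rceil$. Set $P^\beta=pd/N_\beta$. The live graph is supercritical on the special block, so $\mathbb E\,\mathrm{OPT}=\Omega(\sqrt n)$.

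With probability $1-O(n^{-2})$, every block has size $(1\pm\log^{-2}n)N_\beta$, and every component of $H$ in the special block has size $O(\log n)$. Apply Lemma 5 with $z=O(\log n)$ and $\eta=2\log^{-2}n$. The weight of block $\beta$ is proportional to $(1+o(1))N_\beta^{1-j}$, where
$$j=|E(\mathcal C)|-|\mathcal C|+1\ge0 .$$
The special block is the largest, so its conditional probability is $O(N/n)$. A node's influence is at most the size of its block. Hence $\mathbb E\,\sigma(\hat u)=O(\log^6n+N^2/n)=O(\log^6n)$. ∎

### B.3 At the threshold

*Proof of Theorem 2, part 2.* Let $t=2^k$ be large. Use $t^{40000}$ blocks, one of them special, and types $i=1,\dots,k$. In every block put
$$N_i=100^it^{10},\qquad\epsilon_i=\frac{2^{-i}}{10},\qquad P_{ii}=\frac{1-\lambda\epsilon_i}{N_i},\qquad P_{i,i+1}=P_{i+1,i}=\frac{1.5\,\epsilon_i}{N_{i+1}} .$$
All other $P_{ij}$ are zero. The special block has $\lambda=1$ and the others have $\lambda=3$.

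Since $p=q$, both $H$ and the live graph have independent edges with probabilities $P_{ij}$, given the labels. The nominal numbers of neighbors $m_{ij}=N_jP_{ij}$ are
$$m_{ii}=1-\lambda\epsilon_i,\qquad m_{i,i+1}=1.5\,\epsilon_i,\qquad m_{i,i-1}=0.03\,\epsilon_i,$$
whenever these types exist.

Except with probability $n^{-\omega(1)}$, every label occurs $(1\pm t^{-4})N_i$ times. Each block then has at most $t^{17}$ nodes. In the first three steps we fix such a labeling.

**Ordinary blocks have low influence.** In these blocks each node has expected live degree at most
$$(1+t^{-4})(1-1.47\epsilon_i)\le1-\epsilon_k .$$
Counting paths shows that each node's influence, averaged over $G$, is at most $1/\epsilon_k=10t$.

Now apply Theorem 1 to the ordinary blocks with transmission probabilities $P_{ij}$, regarding $G$ as the sample. Its observation probabilities are $P_{ij}/q$, so we may take $\gamma=\min(1,1/q-1)$. The training objective is then the true influence in $G$. Since the output of any algorithm has value at most the optimum, Theorem 1 gives
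$$\mathbb E\max_{u\text{ ordinary}}\sigma(u)=O(t\log^4t).\tag{8}$$

**Components of the special block are small.** For a set $\mathcal C$ of nodes, let $W(\mathcal C)=\sum_{w\in\mathcal C}\epsilon_{i(w)}^2$. The component of a node is dominated by a multitype branching process with independent binomial offspring counts, whose means are at most $(1+t^{-4})m_{ij}$. We claim that for any such process started from type $i$, the whole family satisfies
$$\mathbb E\exp(W/100)\le1+\epsilon_i/10.\tag{9}$$
To see this, note that $\sum_jm_{ij}\epsilon_j\le\epsilon_i-0.19\epsilon_i^2$. Suppose that (9) holds for the process cut off after some number of generations. With one more generation, the expectation is at most
$$\exp\Big(\frac{\epsilon_i^2}{100}+\frac{1+t^{-4}}{10}\sum_jm_{ij}\epsilon_j\Big)\le\exp\Big(\frac{\epsilon_i}{10}-\frac{\epsilon_i^2}{200}\Big)\le1+\frac{\epsilon_i}{10}.$$
Induction and monotone convergence prove (9).

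Call a component *tame* if $W\le4000\ln t$ and it has fewer than ten edges beyond a spanning tree. By (9), the first condition fails with probability at most $2t^{-40}$. When it holds, the component has at most $100t^2W\le t^3$ nodes.

Given a breadth-first spanning tree of that size, at most $t^6$ pairs in the component remain unexamined. Each is present independently with probability at most $t^{-10}$, so ten of them are present with probability at most $t^{-40}$. Thus, with probability $1-O(t^{-23})$, all components of $H$ in the special block are tame.

**The special block has high influence.** Explore the live component of a special node of type 1. Until $t^3$ nodes are found, at least $(1-t^{-3})N_j$ nodes of each type $j$ remain available. The component size therefore dominates $\min(T,t^3)$, where $T$ is the total size of a binomial branching process with means $m'_{ij}=(1-t^{-3})m_{ij}$.

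Counting only descendants of type $k$ along lines of nondecreasing type,
$$\mathbb ET\ge\prod_{i=1}^k\frac1{1-m'_{ii}}\prod_{i=1}^{k-1}m'_{i,i+1}=(1-o(1))\,\frac{1.5^{k-1}}{\epsilon_k}.$$
By (9) and $T\le100t^2W$, we have $\mathbb E[T\,\mathbf 1_{T>t^3}]=o(1)$. Since $\log_21.5>0.58$, it follows that $\mathbb E\,\mathrm{OPT}\ge t^{1.58}$ for large $t$.

**The special block cannot be found.** Apply Lemma 5 to a tame component, with $z=t^3$ and $\eta=2t^{-4}$. Suppose it has $n_i$ nodes of type $i$, with $b_i$ edges among them. Tameness gives $b_i\le n_i+10$. Since $\epsilon_i\le1/20$, we have $\ln\frac{1-\epsilon_i}{1-3\epsilon_i}\le2\epsilon_i+8\epsilon_i^2$. The odds of the special block against any one ordinary block are therefore
$$(1+o(1))\prod_i\Big(\frac{1-\epsilon_i}{1-3\epsilon_i}\Big)^{b_i}\exp(-2\epsilon_in_i)\le\exp\big(8W+O(1)\big)=O(t^{32000}).$$
There are $t^{40000}-1$ ordinary blocks, so the special block has conditional probability $O(t^{-8000})$.

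Including the exceptional events, $\hat u$ lies in the special block with probability $O(t^{-23})$. This contributes $o(1)$ to $\mathbb E\,\sigma(\hat u)$. By (8), $\alpha=O(t^{-0.58}\log^4t)$. Since $n\le t^{40017}$, the claim follows. ∎

### B.4 Above the threshold

*Proof of Theorem 2, part 3.* Choose $d$ with $pqd<1<qd$, and let $L$ be large. For a graph $T$, write $T_a$ for the subgraph that keeps each edge independently with probability $a$. Drawing $T$ from $G(L,d/L)$ and applying Markov's inequality, we find a constant $A$ and a fixed graph $T$ on $L$ nodes such that:

- $T$ has at most $dL$ edges;
- some node of $T$ has influence $\Omega(L)$;
- $T_{pq}$ has a component larger than $A\log L$ with probability at most $L^{-2}$.

Let $\mathcal F$ be the family of spanning subgraphs of $T$ in which every node has influence at most $A\log L+1$. By the third property and Markov's inequality, $T_p\in\mathcal F$ with probability at least $1-1/L$.

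Let $G$ consist of one copy of $T$ and $\lceil L^2p^{-dL}\rceil$ copies of each member of $\mathcal F$, placed in uniformly random order. Then $n\le\exp(O(L))$.

Suppose that the observed part of $T$ is $F\in\mathcal F$. Each copy of $F$ is observed in full with probability at least $p^{dL}$. So with probability $1-O(1/L)$, at least $L$ copies are observed in full. These copies look identical to $T$, and their positions are exchangeable with that of $T$.

Hence $\hat u$ lies in $T$ with probability $O(1/L)$, and $\mathbb E\,\sigma(\hat u)=O(\log L)$. Taking $L$ to be a small multiple of $\log n$ proves the claim. ∎

*Proof of Corollary 1.* Theorem 1 and the trivial bound $\alpha\ge1/n$ give $\alpha=\Omega(\Lambda^{-4})$. For $p\le q$, the upper bound follows from part 2 of Theorem 2 and monotonicity in $p$.

For $p>q$, let $n_0=\min\{n,\lfloor(p-q)^{-1/3}\rfloor\}$. On a graph with $n_0$ nodes, samples at rates $p$ and $q$ can be coupled to agree with probability at least $1-1/n_0$. Part 2 therefore gives $\alpha=O(n_0^{-c})$. Part 3, applied at $p_0$, gives $\alpha=O(\log\log n/\log n)$. The geometric mean of these two bounds is $\Lambda^{-\Omega(1)}$. ∎
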